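# Nonnegative tensor decomposition is arbitrarily singular on open sets of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Newton methods for the nonnegative canonical polyadic decomposition converge quadratically on exact data, under a rank condition on the Gramian. For measured data one might expect noise to remove all degeneracy. We show that it does not. For every system of integer polynomial equations $p(u)=0$ with a nonempty compact real solution set, and every order $N\ge3$, there is an open ball of positive tensors whose optimal decompositions form a copy of that set, and whose cost grows like $\|p(u)\|^2$ around it. This holds for least squares and for every $\beta$-divergence. In particular, on a ball of $R\times R\times R$ tensors of relative radius $R^{-O(1)}$, the optimal rank-$R$ decomposition is unique and strictly complementary, yet the cost is flat to order $2^{\Omega(R^{1/3})}$. On this ball the Newton and Gauss–Newton iterations are not locally quadratically convergent, and we determine the exact sublinear rate of descent methods. Deciding whether the optimal decomposition is unique remains $\forall\mathbb R$-hard under inverse polynomial noise.

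## I. Introduction

A nonnegative canonical polyadic decomposition (NCPD) with $R$ terms represents an $I_1\times\dots\times I_N$ tensor as
$$M(x)=\sum_{r=1}^R X_r,\qquad X_r=\lambda_r\,a_r^{(1)}\otimes\dots\otimes a_r^{(N)},$$
where $x=(a,\lambda)$ lies in $\mathcal C=\{a,\lambda\ge0,\ \|a_r^{(n)}\|=1\}$. A data tensor $T$ is fitted by solving
$$\underset{x\in\mathcal C}{\text{minimize}}\ \ f_T(x):=D_T(M(x)),\qquad D_T(Y):=\sum_{\mu}\int_{T(\mu)}^{Y(\mu)}y^{\beta-2}\,(y-T(\mu))\,dy. \tag{1}$$
The sum runs over all entries, and $D_T$ is the $\beta$-divergence. The case $\beta=2$ is least squares, and $\beta=1$ is maximum likelihood estimation in a latent class model.

For $\beta=2$, Vervliet, Themelis, Patrinos and De Lathauwer [1] apply a semismooth Gauss–Newton (GN) method to the equation
$$\mathcal R_\gamma(x):=x-\Pi_{\mathcal C}\bigl(x-\gamma\nabla f_T(x)\bigr)=0.$$
They prove $Q$-quadratic convergence when $M(x^\star)=T$ and the Gramian $JM^\top JM$ has only the $NR$ zero eigenvalues caused by scaling. They note that this condition usually holds when the decomposition is unique. Inexact data are treated by experiment.

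The missing theorem would say that minimizers of (1) are nondegenerate for almost every $T$. One could settle for less: nondegeneracy whenever the minimizer is unique, quadratic growth around a manifold of minimizers, or some fixed order of growth.

In this paper we show that all of these statements are false. Given a polynomial system $p$ with a nonempty compact real zero set, we construct an open ball of positive tensors on which, in suitable coordinates around the global minimizers,
$$f_T-\min f_T\ \asymp\ \|p(u)\|^2+\|v\|^2+\|w\|_1$$
(Theorem 5). Thus every singularity of such a system occurs with positive probability when the data have a positive density. Consequences for algorithms and for complexity follow in Sections V and VI.

The construction rests on one observation. An equation imposed through the value of a data entry moves when the data move. An equation $A=B$ imposed as the equality case of $4AB\le(A+B)^2$ does not. We arrange that the model can only produce ratios $AB/(A+B)^2\le\frac14$, and we let the data ask for slightly more.

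### A. Related work

Without constraints, best low-rank approximations can fail to exist on a set of positive volume [2]. Nonnegativity restores existence [3], and the best approximation $M(x^\star)$ is unique for almost all data [4]. Qi, Comon and Lim [5] ask whether its decomposition is unique as well, and give sufficient conditions. Wang and Yuan [6] certify uniqueness of a given exact decomposition.

Generic nondegeneracy and linear convergence are known for rank-one approximation [7], for orthogonal approximation [8], and for a class of least squares problems over smooth varieties [9]. Kurdyka–Łojasiewicz (KL) exponents of matrix factorizations are computed in [10]. A generic linear perturbation of a semialgebraic cost yields quadratic growth [11]. Our result shows that perturbing the data in (1) cannot replace such a perturbation.

The closest result is Shitov's universality theorem [12], which realizes bounded algebraic sets as spaces of exact nonnegative factorizations of specially chosen matrices. Like the theorems of Mnëv [13] and Vakil [14], it produces individual instances. The new feature here is that one singularity persists when every data entry is perturbed independently.

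We use three earlier ideas. Arithmetic by midpoints and harmonic conjugates goes back to von Staudt. Extra terms that leave entries unspecified appear in [12], although we need a different gadget that survives perturbation. Our anchors refine the fooling set bound for nonnegative rank [15].

### B. Notation

A *position* is a multi-index, and a *box* is a Cartesian product of index sets. The *cross* of a position $\pi$ is the union of the $N$ fibers through it. A rank-one tensor with $X(\pi)\ne0$ is freely parametrized by its entries on this cross, since
$$X(i_1,\dots,i_N)=X(\pi)^{1-N}\prod_{n=1}^N X(\pi_1,\dots,\pi_{n-1},i_n,\pi_{n+1},\dots,\pi_N). \tag{2}$$
We write $F\asymp G$ if each is at most a positive constant times the other.

Throughout, $p=(p_1,\dots,p_l)$ is a system in $\mathbb Z[u_1,\dots,u_m]$ whose zero set $V\subset\mathbb R^m$ is nonempty and compact.

## II. Polynomial equations as sharp inequalities

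Consider points $\xi_0=0$, $\xi_1=1$ and $\xi=(\xi_2,\dots,\xi_K)$ on the real line. A *relation* $g$ is an ordered triple or quadruple of distinct indices. With $y_1,y_2,\dots$ the corresponding points, define $A$ and $B$ as follows.

| | $A$ | $B$ | $A+B$ |
|---|---|---|---|
| triple | $y_2-y_1$ | $y_3-y_2$ | $y_3-y_1$ |
| quadruple | $(y_2-y_1)(y_4-y_3)$ | $(y_3-y_2)(y_4-y_1)$ | $(y_3-y_1)(y_4-y_2)$ |

Call $\xi$ *ordered* if $y_1<y_2<\cdots$ in every relation, and then put $q_g=(A-B)/(A+B)$. Since $A$, $B$ and $A+B$ are all products of differences,
$$\frac{1-q_g^2}{4}=\frac{AB}{(A+B)^2}=\frac{\Delta_1\Delta_3\cdots\Delta_{E-1}}{\Delta_2\Delta_4\cdots\Delta_E},\qquad \Delta_e=\xi_{i_e^+}-\xi_{i_e^-}. \tag{3}$$
Here $E=4$ for a triple and $E=8$ for a quadruple, and $i_e^+$ comes after $i_e^-$ in the relation. Every consecutive difference occurs among the $\Delta_e$, so $\xi$ is ordered exactly when all $\Delta_e$ are positive.

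**Lemma 1 (Encoding).** *There are polynomials $P=(P_2,\dots,P_K)$ in $\mathbb Q[u]$, the first $m$ of which are $u_1,\dots,u_m$, and a finite set of relations, such that:*

*(i) The ordered solutions of $q(\xi)=0$ are the points of $P(V)$. On them, all $\Delta_e\ge\frac12$.*

*(ii) In the coordinates $u=(\xi_2,\dots,\xi_{m+1})$ and $s=(\xi_i-P_i(u))_{i>m+1}$, we have $\|q(\xi)\|^2\asymp\|p(u)\|^2+\|s\|^2$ near $P(V)$.*

*Proof.* Start from the list $0,1,u_1,\dots,u_m$. A *move* appends one polynomial together with one relation, whose members must increase on $V$ with gaps at least $\frac12$. There are two kinds:

- Complete two listed polynomials to a three-term arithmetic progression, which is the relation.
- If $\pm Q$ are listed and $Q\ge2$ on $V$, append $Q^2$ with the relation $(-Q,1,Q,Q^2)$.

Moves of the first kind give all integers and half-integers. Let $Q,Q'$ be listed and let $\Lambda$ be a sufficiently large integer, which exists because $V$ is compact. Reflecting $Q$ in $\Lambda$ gives $2\Lambda-Q$. Reflecting again in $\Lambda+j/2$ gives $Q+j$ for a prescribed integer $j$. Using such shifts we obtain, in turn,
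$$-Q=(2\Lambda-Q)-2\Lambda,\qquad \tfrac{Q+Q'}2=\tfrac{Q+(Q'+2\Lambda)}2-\Lambda,$$
$$2Q=2(Q+\Lambda)-2\Lambda,\qquad Q^2=(Q+\Lambda)^2-2\Lambda Q-\Lambda^2 .$$
Products follow by polarization. Hence every $p_j$ can be listed. Finally, add the triples $(p_j,1,2)$, which equal $(0,1,2)$ on $V$.

For a triple, $A-B=2y_2-y_1-y_3$. For a quadruple $(-Q,1,Q,y)$, one has $A-B=2(y-Q^2)$. So in the relation that introduces $\xi_i$, the polynomial $A-B$ equals $2s_i$ or $-s_i$ modulo the earlier $s_j$. In the final triples it equals $-p_j(u)$ modulo $s$. The polynomials $A-B$ therefore generate the same ideal of $\mathbb Q[u,s]$ as $s$ and $p(u)$. Both claims follow, since $A+B>0$ on the compact set $P(V)$. ∎

## III. A tensor that encodes the relations

We specify $R$ boxes $S_r$, a position $\pi_r\in S_r$ in each, called its *anchor*, and a tensor $Y_0$ supported on their union. Let $L\ge2$ be an integer that bounds all dimensions $I_n$ and all $|P_i|$ on $V$.

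To track the size of neighborhoods, we let $C$ denote constants that depend only on $N$ and $\beta$, each chosen after the previous ones. *Close* means within distance $L^{-C}$, and $O_*(\delta)$ denotes a quantity of norm at most $L^C\delta$. A map is *tame* at a point if it and its first three derivatives are $O_*(1)$ at all points close to it. Tameness below always has the same reason: each component is a formula of bounded depth, with $O_*(1)$ terms of size $O_*(1)$ and denominators at least $L^{-C}$.

### A. Two core terms

Each of the modes 1, 2, 3 gets two indices $\mathsf x,\mathsf z$. Mode 1 also gets $0,\dots,K$. Each relation gets its own path of new indices $\omega_0,\dots,\omega_E$, the even-numbered ones in mode 2 and the odd-numbered ones in mode 3. We write its edge $\{\omega_{e-1},\omega_e\}$ as $(j_e,k_e)$, with $j_e$ in mode 2.

Among the positions formed from these indices, $S_1$ consists of those without $\mathsf z$, and $S_2$ of those without $\mathsf x$. The anchors are $(\mathsf x,\mathsf x,\mathsf x)$ and $(\mathsf z,\mathsf z,\mathsf z)$. Write rank-one terms on these boxes as
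$$X_1=a\otimes b\otimes c,\qquad X_2=\bar a\otimes\bar b\otimes\bar c,\qquad b_{\mathsf x}=c_{\mathsf x}=\bar b_{\mathsf z}=\bar c_{\mathsf z}=1,$$
and put
$$z_i=\frac{a_i}{\bar a_i},\qquad \xi_i=\frac{z_i-z_0}{z_1-z_0},\qquad \sigma_e=b_{j_e}c_{k_e},\qquad \zeta_e=\bar b_{j_e}\bar c_{k_e}. \tag{4}$$

The following positions are called *visible*. The last three rows occur once for each relation, or for each of its edges.

| position | entry of $X_1+X_2$ | entry of $Y_0$ |
|---|---|---|
| $(i,\mathsf z,\mathsf z)$, $i=\mathsf z,0,\dots,K$ | $\bar a_i$ | $1$ |
| $(i,\mathsf x,\mathsf x)$, $i=\mathsf x,0,1$ | $a_i$ | $1,\ 2L,\ 2L+1$ |
| $(\mathsf x,\omega_0,\mathsf x)$, $(\mathsf z,\omega_0,\mathsf z)$ | $a_{\mathsf x}b_{\omega_0}$, $\bar a_{\mathsf z}\bar b_{\omega_0}$ | $1,\ 1$ |
| $(i,j_e,k_e)$, $i=i_e^-,i_e^+$ | $\bar a_i(\zeta_e+z_i\sigma_e)$ | $7L,\ 7L+1$ |
| the *test position* $(\mathsf x,\omega_E,\mathsf x)$ | $a_{\mathsf x}b_{\omega_E}$ | $1/4$ |

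For a tensor $Y$ define
$$h_e=\frac{Y(i_e^+,j_e,k_e)}{Y(i_e^+,\mathsf z,\mathsf z)}-\frac{Y(i_e^-,j_e,k_e)}{Y(i_e^-,\mathsf z,\mathsf z)},\qquad \nu_g=1-4\,\frac{Y(\mathsf x,\omega_E,\mathsf x)}{Y(\mathsf x,\omega_0,\mathsf x)}\,\frac{h_1h_3\cdots h_{E-1}}{h_2h_4\cdots h_E}. \tag{5}$$

### B. Hiding the other entries

Let $\mathcal H$ be the set of positions in $S_1\cup S_2$ that are not visible. For each $\mu=(i,j,k)\in\mathcal H$, take new private indices $i',j',k'$ and add two boxes:
$$\{i,i'\}\times\{j,j'\}\times\{k\}\ \text{ with anchor }(i',j',k),\qquad \{i'\}\times\{j\}\times\{k,k'\}\ \text{ with anchor }(i',j,k').$$
Set $Y_0=1$ at both anchors and at $(i,j',k)$. Set $Y_0(\mu)=W$ and $Y_0(i',j,k)=W+1$, where $W=L^C$ is fixed in Lemma 3.

The position $\mu$ lies on at most one fiber through $\pi_1$ or $\pi_2$. If it lies on one, we permute the modes in this gadget so that the direction of that fiber plays the role of mode 3.

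Put $R_0=2|\mathcal H|+3$. Given $R\ge R_0$, add $R-R_0$ singleton boxes, each with new indices in modes 1, 2, 3. In every mode $n\ge4$, all boxes so far use one common index. Let $U$ be the union of these $R-1$ boxes. The last box is $S_R=\{(\circ,\dots,\circ)\}$, where $\circ$ is a new index in every mode. A singleton is its own anchor and carries the value $Y_0=1$. All remaining entries of $Y_0$ are zero.

The positions $(i,\omega_0,\mathsf x)$ with $0\le i\le K$ are hidden, as are $(0,j,\mathsf x)$ and $(0,\mathsf x,k)$ for path indices $j,k$. So each of the first three modes has at most $|\mathcal H|+2$ core indices, and at most $R$ indices in total. The construction therefore fits in every format with
$$I_1,I_2,I_3\ge R\ge R_0,\qquad I_4,\dots,I_N\ge2. \tag{6}$$

**Lemma 2 (Anchors).** *For every $r$, the anchor $\pi_r$ lies in no other box, $Y_0(\pi_r)=1$, and $Y_0$ vanishes on the part of the cross of $\pi_r$ outside $S_r$.*

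*Proof.* Only the last claim needs checking, and it is clear for singletons.

Every position on the cross of a gadget anchor contains a private index of that gadget. Hence only the five positions of that gadget matter. The cross of $(i',j',k)$ contains two others, $(i,j',k)$ and $(i',j,k)$, and both lie in its box. The cross of $(i',j,k')$ contains one other, $(i',j,k)$, which lies in its box.

A position on the cross of $\pi_1$ has at least two indices $\mathsf x$. It is therefore not in $S_2$ and has at most one private index. The only candidates are $(i',j,k)$ and $(i,j',k)$. These would require $\mu$ to lie on the mode-1 or mode-2 fiber through $\pi_1$, which the orientation of the gadget excludes. The same holds for $\pi_2$. ∎

A *pattern tuple* is a family $(X_r)_{r<R}$ of nonnegative rank-one tensors, with $X_r$ supported in $S_r$ and positive at $\pi_r$. For a tensor $Y$, let $\tau(Y)$ list its entries on $U$ other than those at test positions, and let $\tau_0=\tau(Y_0)$. The values $\tau,\nu$ of a pattern tuple are those of its sum.

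**Lemma 3 (Coordinates on the pattern).**

*(i) The map $Y|_U\mapsto(\tau,\nu)$ is a chart at $Y_0|_U$, tame together with its inverse, and $\nu(Y_0)=0$.*

*(ii) If a pattern tuple has $\tau$ close to $\tau_0$, then its $\xi$ is ordered and $\nu_g=q_g(\xi)^2$ for all $g$.*

*(iii) For $\tau$ close to $\tau_0$ and $\xi\in P(V)$, exactly one pattern tuple has these values. Its terms are positive on their boxes, and $(\tau,\xi)$ are analytic coordinates on the pattern tuples around it.*

*Proof.* (i) The $h_e$ depend only on $\tau$ and equal 1 at $\tau_0$. Thus (5) can be solved for the test entries.

(ii) The table gives $h_e=(z_1-z_0)\Delta_e\sigma_e$. Both $h_e$ and $z_1-z_0$ are close to 1, and $\sigma_e\ge0$. Hence $\sigma_e>0$ and $\Delta_e>0$. Along the path, the product $\sigma_1\sigma_3\cdots/(\sigma_2\sigma_4\cdots)$ telescopes to $b_{\omega_0}/b_{\omega_E}$. Substituting in (5) and using (3) gives $\nu_g=q_g^2$.

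(iii) The first three rows of the table determine $\bar a$, $a_{\mathsf x}$, $z_0$, $z_1$, $b_{\omega_0}$ and $\bar b_{\omega_0}$. Then necessarily
$$z_i=z_0+(z_1-z_0)\xi_i,\qquad \sigma_e=\frac{h_e}{(z_1-z_0)\Delta_e},\qquad \zeta_e=\frac{Y(i_e^-,j_e,k_e)}{\bar a_{i_e^-}}-z_{i_e^-}\sigma_e .$$
The remaining entries of $b,c,\bar b,\bar c$ follow by successive division along paths of length at most 8. At $\tau_0$ and $\xi\in P(V)$ we have
$$z_i\in[L,3L],\qquad \sigma_e\in[\tfrac1{2L},2],\qquad \zeta_e\in[L,7L].$$
So $X_1$ and $X_2$ lie between $L^{-C}$ and $L^C$ on their boxes. Choose $W$ to exceed every entry of $X_1+X_2$ by at least 1, for all $\xi\in P(V)$.

In the gadget of $\mu$, the first term is prescribed at $(i,j',k)$ and $(i',j',k)$, and equals $Y(\mu)-(X_1+X_2)(\mu)$ at $\mu$. Rank one determines its entry at $(i',j,k)$. The second term takes the remainder there and is prescribed at its anchor. At $\tau_0$ all these entries lie in $[1,W+1]$. Singleton terms are read off directly.

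These formulas define a map of $(\tau,\xi)$ that is tame uniformly in $\xi\in P(V)$, so positivity persists for $\tau$ close to $\tau_0$. By construction it is a two-sided inverse of the map that assigns $(\tau,\xi)$ to a tuple. ∎

### C. All nearby decompositions

Let $\mathcal K$ be the cross of $\pi_R$, and let $\mathcal O$ be the set of positions outside $U\cup\mathcal K$. For $Y$ close to $Y_0$, let $B(Y)$ be the rank-one tensor that agrees with $Y$ on $\mathcal K$, and put $Y'=Y-B(Y)$. By (2) and Lemma 3(i),
$$t=\bigl(Y|_{\mathcal K},\ \tau(Y')\bigr),\qquad \eta=\bigl(\nu(Y'),\ Y'|_{\mathcal O}\bigr)$$
form a chart of the whole tensor space at $Y_0$, tame together with its inverse. For $\kappa>0$ define the linear functional
$$\langle\ell,\eta\rangle=\sum_g\nu_g(Y')+\kappa\sum_{\mu\in\mathcal O}Y'(\mu).$$

**Lemma 4 (Supporting functional).** *For a suitable $\kappa=L^C$, the following holds for every $x\in\mathcal C$ with $M(x)$ close to $Y_0$. The terms can be numbered so that $X_r(\pi_r)\ge1/(2R)$ for all $r$. With such a numbering, let $w\ge0$ list the entries of $X_r$ on the cross of $\pi_r$ outside $S_r$, for $r<R$. Let $\xi$ be given by (4) for the restrictions of $X_1,X_2$ to their boxes. Then $\eta=\eta(M(x))$ satisfies*
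$$\|\eta\|=O_*(\rho)\quad\text{and}\quad\langle\ell,\eta\rangle\ge\rho,\qquad\text{where }\rho:=\|q(\xi)\|^2+\|w\|_1. \tag{7}$$

*Proof.* Write $Y=M(x)$ and $\delta=\|Y-Y_0\|$. For each anchor $\pi_r$, choose a term whose entry there is at least $1/(2R)$. By nonnegativity and Lemma 2, its entries on the cross outside $S_r$ are at most $\delta$. By (2), all its entries outside $S_r$ are then $O_*(\delta)$. It cannot be chosen for a second anchor, so the $R$ terms correspond bijectively to the $R$ anchors. Moreover, $w=O_*(\delta)$.

By (2) again, an entry of $X_r$, $r<R$, with $j$ indices outside the sides of $S_r$ is $O_*(\|w\|^j)$. Every position in $\mathcal K$ has at least $N-1\ge2$ indices $\circ$. Hence $B(Y)=X_R+O_*(\|w\|^2)$, and
$$Y'=\sum_{r<R}X_r+O_*(\|w\|^2)=\sum_{r<R}X_r|_{S_r}+O_*(\|w\|). \tag{8}$$
The restrictions form a pattern tuple. Lemma 3 gives $\nu_g(Y')=q_g(\xi)^2+O_*(\|w\|)$, and (8) gives $Y'|_{\mathcal O}=O_*(\|w\|)$. This proves the first bound.

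The entries listed in $w$ sit at positions in $\mathcal O$, and all terms are nonnegative. The first equality in (8) therefore yields
$$\sum_{\mu\in\mathcal O}Y'(\mu)\ge\|w\|_1-O_*(\|w\|^2)\ge\tfrac12\|w\|_1.$$
A sufficiently large $\kappa=L^C$ absorbs the error in $\sum_g\nu_g$. ∎

## IV. Universality on an open set

Lemma 4 confines all tensors of nonnegative rank at most $R$ near $Y_0$ to a pointed cone in $\eta$, uniformly in $t$. Data placed behind the edge $\eta=0$ are projected onto that edge, and small perturbations do not change this.

**Theorem 5 (Stable universality).** *Let $N\ge3$ and $\beta\in\mathbb R$, and let the format and rank satisfy (6). There is an open ball $\mathcal U$ of positive tensors, with radius $L^{-C}$ and center of norm at most $L^C$, with the following property. For every $T\in\mathcal U$ there is an analytic chart $(u,v,w)$ from a relatively open subset of $\mathcal C$ onto a relative neighborhood of $V\times\{0\}\times\{0\}$ in $\mathbb R^m\times\mathbb R^{m'}\times\mathbb R_+^{m''}$ such that:*

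*(i) The points of $V\times\{0\}\times\{0\}$ represent the global minimizers of (1), exactly once each up to permutation of the terms. All of them give the same tensor $M(x)$.*

*(ii) On this chart, $f_T-\min f_T\asymp\|p(u)\|^2+\|v\|^2+\|w\|_1$.*

*Proof.* **A positive base point.** Let $e_\circ$ be the unit vector of the index $\circ$ and $\mathbf 1$ the all-ones vector, in each mode. For $\delta=L^{-C}$ put
$$Y_1=Y_0-e_\circ^{\otimes N}+(e_\circ+\delta\mathbf 1)^{\otimes N}.$$
This tensor is close to $Y_0$, and its entries are at least $\delta^N$. Since $Y_1'=Y_0'$, its coordinates are $(t_1,0)$ for some $t_1$.

Let $\varphi_T(t,\eta)$ denote $D_T$ in the chart. It is tame in $(T,t,\eta)$ at $(Y_1,t_1,0)$. At that point its gradient in $(t,\eta)$ vanishes. Its Hessian is the pullback of $\operatorname{diag}(Y_1^{\beta-2})$, and is therefore at least $L^{-C}I$.

Hence there is a closed ball $\mathcal B$ around $(t_1,0)$, of radius $L^{-C}$, consisting of positive tensors to which Lemmas 3 and 4 apply, such that for all $T$ close to $Y_1$:

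(a) $L^{-C}I\preceq\nabla^2\varphi_T\preceq L^CI$ on $\mathcal B$;

(b) $D_T(Y)>D_T(Y_1)$ for every $Y\ge0$ not represented in $\mathcal B$.

For (b), note that such a $Y$ differs from $T$ by at least $L^{-C}$ in some entry. The integral in (1) then gives $D_T(Y)\ge L^{-C}$, whereas $D_T(Y_1)=O_*(\|T-Y_1\|^2)$.

**The ball of data.** Let $G$ be the gradient of $Y\mapsto\langle\ell,\eta(Y)\rangle$ at $Y_1$. With entrywise operations, put
$$T_1=Y_1-\varepsilon\,Y_1^{2-\beta}\,G,$$
where $\varepsilon=L^{-C}$ makes $T_1$ close to $Y_1$. Since $\nabla D_T(Y)=Y^{\beta-2}(Y-T)$, we have $\nabla\varphi_{T_1}(t_1,0)=(0,\varepsilon\ell)$.

Let $\mathcal U$ be the ball of radius $\varrho$ around $T_1$. For $T\in\mathcal U$, let $t_T$ minimize $\varphi_T(\cdot,0)$ on $\mathcal B$. By (a), $t_T-t_1=O_*(\varrho)$. For small $\varrho$ this point is interior, and
$$\nabla\varphi_T(t_T,0)=(0,\ell_T),\qquad \ell_T=\varepsilon\ell+O_*(\varrho).$$
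Choose $\varrho=\varepsilon L^{-C}$ so small that (7) implies $\langle\ell_T,\eta\rangle\ge\varepsilon\rho/2$.

**The minimizers.** Put $f^\star=\varphi_T(t_T,0)$, so that $f^\star\le D_T(Y_1)$. If $M(x)$ is represented in $\mathcal B$, Taylor's formula and (a) give
$$f_T(x)-f^\star-\langle\ell_T,\eta\rangle\asymp\|t-t_T\|^2+\|\eta\|^2 .$$
Together with (7), this yields
$$f_T(x)-f^\star\asymp\|q(\xi)\|^2+\|w\|_1+\|t-t_T\|^2. \tag{9}$$
For all other $x$, (b) gives $f_T(x)>f^\star$.

When $w=0$, the first $R-1$ terms form a pattern tuple, and $t$ consists of its $\tau$ and the cross of $X_R$. By Lemmas 1 and 3, the right side of (9) thus vanishes at exactly one numbered decomposition for each $\xi\in P(V)$, and nowhere else. These decompositions are feasible, since the prescribed cross of $X_R$ is positive. Each has model coordinates $(t_T,0)$. No two are permutations of each other, because the supports of the terms determine their numbering. This proves (i).

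**The chart.** Near these minimizers, $\mathcal C$ is parametrized by the cross entries of the terms. Those listed in $w$ are nonnegative, and the others range over open sets. By Lemma 3(iii), the map $x\mapsto(t,\xi,w)$ restricts to a chart on the face $w=0$. Its Jacobian there is block triangular, hence invertible. The map is also injective on the compact set of minimizers, so it is a chart on a neighborhood of that set.

Replace $\xi$ by $(u,s)$ and put $v=(t-t_T,s)$. Then (ii) follows from (9) and Lemma 1(ii). ∎

For example, an open set of tensors can have any prescribed finite number of optimal decompositions. With $p=u_1^2-u_1^4-u_2^2$, the optimal decompositions form a figure eight whose crossing survives every small perturbation of the data. The case $\beta=1$ gives the same conclusions for maximum likelihood estimates.

## V. Rates of convergence

In this section $\beta=2$, $p(u)=u^d$ with $d\ge2$, and $T\in\mathcal U$. Let $x^\star$ be the minimizer at the origin of the chart. Write $f=f_T$, $e=f-f(x^\star)$, and
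$$\varsigma(x)=\operatorname{dist}\bigl(0,\nabla f(x)+N_{\mathcal C}(x)\bigr).$$
The KL exponent at $x^\star$ is the least $\theta$ for which $\varsigma\ge c\,e^\theta$ nearby, for some $c>0$. A *descent sequence* is a sequence in $\mathcal C$ such that, for fixed $c_1,c_2>0$,
$$f(x^k)-f(x^{k+1})\ge c_1\|x^{k+1}-x^k\|^2,\qquad \varsigma(x^{k+1})\le c_2\|x^{k+1}-x^k\|. \tag{10}$$
These are the standard conditions of [16]. They cover projected gradient descent with a small fixed stepsize.

A Newton step $x\mapsto x^+$ solves $H(x^+-x)=-\mathcal R_\gamma(x)$, where
$$H=I-\Pi'\,(I-\gamma\nabla^2f(x)),\qquad \Pi'=J\Pi_{\mathcal C}(x-\gamma\nabla f(x)).$$
The GN step of [1] uses the matrix $\hat H$ obtained by replacing $\nabla^2f$ with $JM^\top JM$.

**Theorem 6 (Unique but degenerate minimizers).** *The following hold for every $T\in\mathcal U$ and $\gamma>0$.*

*(i) The minimizer $x^\star$ is unique up to permutation and strictly complementary. Its Gramian has more than $NR$ zero eigenvalues, and its KL exponent is $1-\frac1{2d}$.*

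*(ii) Given $c_1,c_2$, there is a relatively open subset of $\mathcal C$, with $x^\star$ in its closure, from which every descent sequence satisfies $\|x^k-x^\star\|\asymp k^{-1/(2d-2)}$.*

*(iii) Along a curve of points $x\to x^\star$, every GN step has length at least a fixed positive constant.*

*(iv) Along a curve of points $x\to x^\star$, the Newton step satisfies $\lim\|x^+-x^\star\|/\|x-x^\star\|\ge1-\frac1{2d-1}$.*

*Proof.* (i) Uniqueness is Theorem 5(i). Multilinearity gives
$$\langle\nabla_{a_r^{(n)}}f,\ a_r^{(n)}\rangle=\lambda_r\,\partial_{\lambda_r}f. \tag{11}$$
Since $\lambda^\star>0$, the multipliers of the norm constraints vanish. Thus $\nabla f(x^\star)$ is zero wherever $x^\star$ is positive. Each $w_i$ is a factor entry that vanishes at $x^\star$, multiplied by a positive function. The linear growth in $w$ therefore makes all other components of $\nabla f(x^\star)$ positive, which is strict complementarity.

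On the face $\mathcal F=\{w=0\}$ we have $e\asymp u^{2d}+\|v\|^2$, so the Hessian in $v$ is positive definite. Minimizing over $v$ defines an analytic curve $x(u)$, which we call the valley. Its value $\psi(u)=e(x(u))$ satisfies $\psi\asymp u^{2d}$, and hence $|\psi'|\asymp|u|^{2d-1}$.

Shift $v$ so that the valley is $v=0$. Then on $\mathcal F$,
$$e-\psi(u)\asymp\|v\|^2,\qquad \varsigma\asymp|u|^{2d-1}+\|v\|.$$
At nearby points off $\mathcal F$, $\varsigma$ is bounded below, because $\partial f/\partial w_i>0$. Consequently, near $x^\star$,
$$\varsigma\ge c\,e^{1-1/(2d)},\qquad\text{and}\qquad \varsigma^2\ge c\,e\ \text{ whenever }e\ge2\psi(u). \tag{12}$$
The valley shows that the exponent cannot be lowered.

On the valley, (7) and (9) give $\eta=O(u^{2d})$. On $\mathcal F$, $\eta$ depends only on $\xi$, so minimality in $v$ gives $\nabla_t\varphi_T(t,\eta)=0$ on the valley. By property (a) in the proof of Theorem 5, $t-t_T=O(u^{2d})$. Thus $M(x(u))-M(x^\star)=O(u^{2d})$, and analyticity yields
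$$JM(x(u))\,x'(u)=O(|u|^{2d-1}). \tag{13}$$
In particular $x'(0)$ is a null vector of the Gramian. It is tangent to all the unit spheres, which no nonzero scaling direction is.

(ii) Suppose the KL inequality holds with exponent $\theta\in(\frac12,1)$ at a global minimizer. Then descent sequences started sufficiently near it stay in any prescribed neighborhood and converge to a minimizer [16, Thm. 2.12], at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ [17, Thm. 3.4]. This gives the upper bound.

For the lower bound, write $e_k,u_k$ for the values at $x^k$. By (10) and (12), there are $\vartheta<1$ and $c_3$ such that
$$|u_{k+1}-u_k|\le c_3\sqrt{e_k-e_{k+1}},\qquad e_{k+1}\le\max\{\vartheta e_k,\ c_3u_{k+1}^{2d}\}. \tag{14}$$
Choose $\alpha>0$ so small that $\phi=1-c_3\sqrt\alpha$ is positive and $\phi^{2d}>\vartheta$. Start sufficiently near $x^\star$ in the open set $\{e<\alpha u^2\}$, which contains the punctured valley.

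If $e_k\le\alpha u_k^2$, the first part of (14) gives $|u_{k+1}|\ge\phi|u_k|$. The second part then gives
$$e_{k+1}\le\alpha u_{k+1}^2,\qquad \frac{e_{k+1}}{u_{k+1}^{2d}}\le\max\Bigl\{\frac{e_k}{u_k^{2d}},\ c_3\Bigr\}.$$
By induction, $u_k\ne0$ and $e_k=O(u_k^{2d})$ for all $k$.

For large $k$, let $j<k$ be the last index with $|u_j|\ge2|u_k|$. Then $|u_j|\le2|u_k|/\phi$. By (14) and the Cauchy–Schwarz inequality,
$$|u_k|\le|u_j-u_k|\le c_3\sqrt{k\,e_j}=O\bigl(\sqrt k\,|u_k|^d\bigr).$$
Hence $|u_k|\ge c\,k^{-1/(2d-2)}$.

(iii) By strict complementarity, for $x$ near $x^\star$ the projection in $\mathcal R_\gamma$ sets the active entries to zero and normalizes the factor vectors. So $\mathcal R_\gamma$ is analytic there.

On the valley, the inactive components of $\nabla f$ are $O(|u|^{2d-1})$; for the radial components this follows from (11). Let $\Pi_x$ be the orthogonal projector onto the tangent space of $\mathcal F$ at $x=x(u)$. Then
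$$\Pi'=\Pi_x+O(|u|^{2d-1}),\qquad \mathcal R_\gamma(x)=\gamma\,\Pi_x\nabla f(x)+O(u^{4d-2}).$$
Using (13), we obtain
$$x'(u)^\top\hat H=O(|u|^{2d-1}),\qquad |x'(u)^\top\mathcal R_\gamma(x)|\asymp|\psi'(u)|\asymp|u|^{2d-1}.$$
Multiplying the GN equation by $x'(u)^\top$ proves the claim.

(iv) We use the classical reduction at a singular root; see [18]. With respect to the tangent and normal spaces of $\mathcal F$, the matrix $H(x^\star)$ is block triangular. Its diagonal blocks are $\gamma$ times the Hessian of $f|_{\mathcal F}$, and $I$. It therefore has corank one.

Choose a vector $b$ outside its range. The points with $\mathcal R_\gamma\in\mathbb Rb$ form a regular analytic curve $\tilde x(y)$ through $x^\star=\tilde x(0)$, on which $\mathcal R_\gamma=\chi(y)b$. By (12), $x^\star$ is an isolated zero of $\mathcal R_\gamma$, so $\chi$ vanishes to some finite order $j$.

On the valley, $\mathcal R_\gamma=O(|u|^{2d-1})$. Since $\mathcal R_\gamma$ modulo $b$ is a submersion, $x(u)$ lies within $O(|u|^{2d-1})$ of the curve $\tilde x$. It follows that $j\ge2d-1$.

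For small $y\ne0$ we have $\chi'(y)\ne0$, so $H$ is invertible at $\tilde x(y)$. From $H\tilde x'=\chi'b$, the Newton step is $-(\chi/\chi')\,\tilde x'(y)$. It multiplies the error by $1-1/j+o(1)$. ∎

## VI. Complexity

Suppose that $p$ has $O(n)$ variables and equations, and is computed from $1$ and $u$ by $O(n)$ ring operations whose operands are bounded by an absolute constant on $V$. In Lemma 1, each operation then takes a bounded number of moves with bounded offsets.

The core has $O(n)$ indices per mode, so $R_0=O(n^3)$. In the format $R\times R\times R$ we can take $L=O(R)$. The radius of $\mathcal U$, relative to the norm of its center, is then at least $R^{-C}$.

**Corollary 7 (Flatness under inverse polynomial noise).** *There are absolute constants $c,C>0$ such that, for every large $R$, Theorem 6 holds with some $d\ge2^{cR^{1/3}}$ on a ball of positive $R\times R\times R$ tensors of relative radius $R^{-C}$.*

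*Proof.* Compute $u^{2^n}$ by $n$ squarings. All operands vanish on $V=\{0\}$. ∎

Perturbing the input makes a number of $\exists\mathbb R$-complete geometric problems easier [19]. Uniqueness of the optimal NCPD stays hard.

**Corollary 8 (Hardness under noise).** *From an existential sentence over the reals one can compute, in polynomial time, an integer $R$ and a positive rational $R\times R\times R$ tensor $T_1$ with the following property. For every $T$ with $\|T-T_1\|\le R^{-C}\|T_1\|$, the least squares problem (1) has a unique solution up to permutation if and only if the sentence is false.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ has a solution in $[\frac12,2]^n$ [20]. Introduce a variable $b$ with $b^2=b$, and replace the constant 1 in these equations by $b$. For each $i$, add a variable $r_i$ and the equation
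$$r_i^2=(2y_i-b)(2b-y_i).$$
If $b=0$, all variables vanish. If $b=1$, we recover the original system with its range constraints. So $V$ is compact, contains the origin, and is a single point exactly when the original system is infeasible. All operands are bounded on $V$ by an absolute constant.

Now apply Theorem 5. The relations and the tensors $Y_0$, $Y_1$, $G$, $T_1$ are given by explicit rational formulas of polynomial size, and none of them requires knowing $V$. ∎

## VII. Conclusion and future work

For tensors of order at least three, generic data do not rule out any compact algebraic set over the integers, or any of its singularities, as the set of optimal nonnegative decompositions. The Gramian condition of [1] is therefore a real hypothesis in the inexact case. It does not follow from genericity, positivity of the data, global optimality, uniqueness and strict complementarity taken together.

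The theorem shows that degeneracy has positive probability, but not that it is frequent in applications. Our examples have large rank and sparse factors, and they rely on active constraints, so they do not cover the unconstrained CPD. The smallest rank at which a unique minimizer can be stably degenerate remains to be found. Theorem 6 also leaves room for methods that detect the singularity and modify the equations accordingly.

## References

[1] N. Vervliet, A. Themelis, P. Patrinos, and L. De Lathauwer, "A quadratically convergent proximal algorithm for nonnegative tensor decomposition," arXiv:2003.03502, 2020.

[2] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] L.-H. Lim and P. Comon, "Nonnegative approximations of nonnegative tensors," *J. Chemometrics*, vol. 23, 2009.

[4] Y. Qi, P. Comon, and L.-H. Lim, "Uniqueness of nonnegative tensor approximations," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

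[5] Y. Qi, P. Comon, and L.-H. Lim, "Semialgebraic geometry of nonnegative tensor rank," *SIAM J. Matrix Anal. Appl.*, vol. 37, 2016.

[6] H. Wang and M. Yuan, "Structure and exact certification of nonnegative tensor decompositions," arXiv:2610.32787, 2026.

[7] S. Hu and G. Li, "Convergence rate analysis for the higher order power method in best rank one approximations of tensors," *Numer. Math.*, vol. 140, 2018.

[8] S. Hu and K. Ye, "Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations," arXiv:1912.04085, 2019.

[9] S. Hu and K. Ye, "Generic linear convergence for algorithms of non-linear least squares over smooth varieties," arXiv:2503.06877, 2025.

[10] C. Josz and W. Ouyang, "Computing Kurdyka-Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553, 2026.

[11] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.

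[12] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068, 2016.

[13] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Springer, 1988.

[14] R. Vakil, "Murphy's law in algebraic geometry: badly-behaved deformation spaces," *Invent. Math.*, vol. 164, 2006.

[15] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra Appl.*, vol. 190, 1993.

[16] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[17] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *J. Optim. Theory Appl.*, vol. 165, 2015.

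[18] A. Griewank, "On solving nonlinear equations with simple singularities or nearly singular solutions," *SIAM Rev.*, vol. 27, 1985.

[19] J. Erickson, I. van der Hoog, and T. Miltzow, "Smoothing the gap between NP and ∃R," in *Proc. FOCS*, 2020.

[20] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃R-complete," in *Proc. STOC*, 2018.
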